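\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\prox}{\operatorname{prox}}

\numberwithin{equation}{section}

\title[Worst-case complexity of proximal-type algorithms]{Worst-case complexity of proximal-type algorithms for DC programs arising in variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

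\begin{abstract}
We study SCAD-penalized least squares with $p$ standardized predictors and three algorithms for it: the proximal point algorithm of An and Nam, its boosted version with a backtracking linesearch, and the inertial algorithm of Maing\'e and Moudafi. The algorithms start at the origin, and their stepsizes are bounded away from zero and satisfy a descent condition. Suppose that the spectrum of the Gram matrix lies in $[\theta-\nu,L]$, where $\theta$ is the concavity of the penalty, $L>1$ is fixed and $0\le\nu\le\theta/2$. We prove that, for $p$ above a constant and small $\eps$, the worst-case number of iterations needed to reach relative stationarity $\eps$ is of order
$$\frac1\eps\,\min\Big\{2^{\Theta(p)},\ 1+\frac\nu\eps\Big\}.$$
Thus, for every fixed $\nu>0$, the general bound $O(\eps^{-2})$ is attained up to a constant factor with only $O(\log(1/\eps))$ predictors, and this order of dimension is optimal. On such data the algorithms visit $2^{\Omega(p)}$ different models before they stop.
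\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

Let $X\in\R^{n\times p}$ be a design matrix, $Y\in\R^n$ a response, and $\lambda>0$, $a>2$ two parameters. Put $\theta=1/(a-1)$. The SCAD penalty of Fan and Li \cite{FL} is the function $\rho_\lambda$ on $[0,\infty)$ with $\rho_\lambda(0)=0$ and $\rho_\lambda'(u)=\min\{\lambda,\theta(a\lambda-u)_+\}$, where $u_+=\max\{u,0\}$. We are concerned with the variable selection problem
\begin{equation}\label{problem}
\min_{x\in\R^p}\Big\{f(x):=\frac1{2n}\|Y-Xx\|^2+\sum_{l=1}^p\rho_\lambda(|x_l|)\Big\}.
\end{equation}
It is a DC (difference of convex functions) program. Indeed $f=\varphi+g-h$, where $\varphi$ is the least squares term, $g=\lambda\|\cdot\|_1$, and $h$ is a separable convex function with $\theta$-Lipschitz gradient.

An and Nam \cite{AN} minimize functions of this form by a proximal point algorithm that linearizes $\varphi$ and $h$, and Maing\'e and Moudafi \cite{MM} by an inertial algorithm. Wu, Dinh, Jiao, Kim and Zhu \cite{W}, building on \cite{AFV,FM}, add an Armijo linesearch to the proximal step. Under the Kurdyka--{\L}ojasiewicz (K{\L}) property, they prove finite length and rates of convergence for this boosted algorithm, when $f$ is smooth, and for the inertial one. The rates are linear when the K{\L} exponent is $1/2$, and problem \eqref{problem} has this exponent \cite{LP}. They also run the boosted algorithm on \eqref{problem} with Gaussian designs, where it needs about half as many iterations as the algorithm of \cite{AN}.

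These rates are asymptotic, and their constants depend on the data in an unspecified way. Effective geometric rates are known for proximal gradient methods when a restricted curvature of the loss dominates the concavity of the penalty \cite{LW,WLZ}. Without such a condition, the standard estimate for reaching an $\eps$-stationary point is $O(\eps^{-2})$ iterations. It uses neither the K{\L} property nor the fact that $f$ is piecewise quadratic. One may therefore hope for a much better bound when the design is well conditioned and $p$ is moderate, particularly with a linesearch or inertia.

The lower bounds that we know do not decide this question. For general objectives the exponent $2$ is sharp for steepest descent \cite{CGT}, for the DC algorithm \cite{AKZ,GT} and, by a recent result of An \cite{An}, for a boosted DC algorithm. In An's example the iterates travel a distance of order $1/\eps$ along a line, which cannot happen in \eqref{problem} with normalized, well-conditioned data. The oracle bounds of Carmon {\it et al.} \cite{CDHS} need a dimension that is polynomial in $1/\eps$. Running times exponential in the dimension are known for descent methods on specially built smooth functions \cite{Du,J}. Closest to our construction is the work of \v{S}\'{\i}ma and Orponen \cite{SO}, who obtain exponential transients by simulating a binary counter in a continuous-time Hopfield network. In regression, Mairal and Yu \cite{MY} showed that the lasso path can have exponentially many pieces as $\lambda$ varies.

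In this paper we determine the worst case of the three algorithms on \eqref{problem}. They are started at the origin, with the parameters described in Section~\ref{Sec:2}. Assume that $X^TX/n$ has unit diagonal and spectrum in $[\theta-\nu,L]$, with $0\le\nu\le\theta/2$ and any fixed $L>1$. For $p\ge p_0$ and $\eps\le\eps_0$, we show that the worst-case number of iterations lies between
$$\frac c\eps\min\Big\{2^{cp},\,1+\frac\nu\eps\Big\}\qquad\text{and}\qquad\frac C\eps\min\Big\{7^{p},\,1+\frac\nu\eps\Big\},$$
with constants independent of $p$, $\nu$ and $\eps$. So the complexity is of order $1/\eps$ in the convex case $\nu=0$ and in each fixed dimension $p\ge p_0$. For any fixed $\nu>0$, it reaches the order $\eps^{-2}$ in dimension $\Theta(\log(1/\eps))$, with no loss in the exponent and no logarithmic factor. In the worst case the linesearch and the inertia then gain at most a constant factor. We do not determine the base of the exponential, and the lower bound concerns these algorithms only.

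Section~\ref{Sec:2} describes the algorithms and proves two basic estimates. The upper bound is in Section~\ref{Sec:3}. In Section~\ref{Sec:4} we construct a quadratic function with an exponentially long valley. Section~\ref{Sec:5} turns it into regression data and proves the lower bound, and Section~\ref{Sec:6} contains concluding comments.

\section{Preliminaries}\label{Sec:2}

We write $\one$ for a vector of ones, $d(0;\Omega)$ for the distance from $0$ to a set $\Omega$, and $\prox_{tg}=(I+t\partial g)^{-1}$. The limiting subdifferential of $f$ is $\partial f=\nabla\varphi-\nabla h+\partial g$. Put
$$G=\frac1nX^TX,\qquad R=\frac{\|Y\|}{\sqrt n},$$
so that $f(0)=R^2/2$. The numbers $a>2$ and $L>1$ are fixed throughout.

\begin{definition}
For $0\le\nu\le\theta/2$, let $\cD(p,\nu)$ be the set of instances of \eqref{problem} with $p$ predictors, any $n$ and $\lambda$, and $Y\neq0$, such that $G$ has unit diagonal and $(\theta-\nu)I\preceq G\preceq LI$.
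\end{definition}

The following scheme contains the three algorithms.

\begin{framed}
\begin{algorithm}\label{alg}
$\quad$\\
{\sf
{\bf Initialization}. Set $x^0=v^0=0$.\\
{\bf Iteration $k$} ($k=0,1,2,\ldots$).

{\sc Step 1}. Choose a stepsize $t_k$ and compute
$$y^k=\prox_{t_kg}\big(x^k-t_k(\nabla\varphi(x^k)-\nabla h(x^k))+v^k\big),\qquad d^k=y^k-x^k.$$

{\sc Step 2}. Choose $\eta_k\ge0$ and set
$$x^{k+1}=y^k+\eta_kd^k,\qquad v^{k+1}=r_1v^k+r_2d^k.$$
}
\end{algorithm}
\end{framed}

Here $r_1\in(-1,1)$ and $r_2$ are fixed. We assume that
\begin{equation}\label{steps}
\chi:=\max\Big\{\frac{r_2}{1-r_1},\frac{-r_2}{1+r_1}\Big\}<1,\qquad \underline t\le t_k\le\frac{1-\chi}{\|G\|},
\end{equation}
where $\underline t\in(0,(1-\chi)/L]$ is fixed. Note that $t_k\le1$. A {\it run} is any sequence generated in this way in one of two modes:
\begin{itemize}
\item[{\bf (B)}] $r_1=r_2=0$, $f(x^{k+1})\le f(y^k)$, and $0\le\eta_k\le\eta$ for a fixed $\eta<1$;
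\item[{\bf (I)}] $r_2\ne0$, $\eta_k=0$, and $t_k=t$ is constant.
\end{itemize}
The model selected at iteration $k$ is the support of $y^k$. The {\it stopping index} of a run is
$$K_\eps=\min\{k\colon d(0;\partial f(y^k))\le\eps R\}.$$

\begin{remark}
Mode (B) with $\eta_k=0$ contains the algorithm of \cite{AN}. It also contains the boosted algorithm \cite[Algorithm 3.1]{W}, whose linesearch selects $\eta_k$ from $\{\eta,\eta^2,\ldots\}$. Since $g$ is nonsmooth, that search may fail, and one may then take $\eta_k=0$.

The inertial algorithm \cite[Algorithm 4.1]{W} has parameters $\lambda,\mu,\alpha,\beta,\gamma,\rho$, with $\alpha+\beta>0$ and $\rho>\beta/2>0$, and an auxiliary sequence that we call $\tilde y^k$. These letters have this meaning only in the present remark. The substitution $v^k=-\mu(\alpha x^k+\beta\tilde y^k)$ gives Algorithm~\ref{alg} with $\eta_k=0$, $t=\lambda$, $r_1=1-\beta/\rho$ and $r_2=\mu\alpha(\gamma\beta/\rho-1)$. The two terms defining $\chi$ are
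$$\mu\Big(\gamma\alpha-\frac{\alpha\rho}{\beta}\Big)\qquad\text{and}\qquad\mu\Big(\gamma\alpha-\frac{\alpha(2\gamma-1)\rho}{2\rho-\beta}\Big).$$
If $\alpha(2\gamma-1)\ge0$, as in the experiments of \cite{W}, both are smaller than $\mu(\gamma\alpha+\rho)$. The condition $\lambda\|G\|+\mu(\gamma\alpha+\rho)\le1$ imposed there then gives $\chi<1$ and $t\le(1-\chi)/\|G\|$. If $r_2=0$, then $v^k\equiv0$ and we are in mode (B).
\end{remark}

From now on $c$ and $C$ denote positive constants that depend only on $a,L,\underline t,\eta,r_1,r_2$. They may change from line to line, and the word ``constant'' always has this meaning.

The optimality condition in {\sc Step 1} reads
\begin{equation}\label{xi}
\xi^k:=\frac{v^k-d^k}{t_k}\in\nabla\varphi(x^k)-\nabla h(x^k)+\partial g(y^k).
\end{equation}
Since $\chi<1$, we have $|r_1+r_2|<1$. Put $\hat x^k=x^k+v^k/(1-r_1-r_2)$. In both modes, substituting $d^k=v^k-t_k\xi^k$ gives
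\begin{equation}\label{shadow}
v^{k+1}=(r_1+r_2)v^k-r_2t_k\xi^k,\qquad \hat x^{k+1}=\hat x^k-\kappa_k\xi^k,
\end{equation}
where $\kappa_k=(1+\eta_k)t_k(1-r_1)/(1-r_1-r_2)\in[c,C]$.

Our first lemma is a version of the usual energy estimate; compare \cite{MM,W}. Let $\Delta_k=\|d^k\|+\|v^k\|$ and $E_{-1}=f(0)$. For $k\ge0$ let
$$E_k=f(y^k)\ \text{ in mode (B)},\qquad E_k=f(y^k)+\frac{\|v^{k+1}\|^2}{2t|r_2|}\ \text{ in mode (I)}.$$

\begin{lemma}\label{descent}
Every run satisfies$,$ for all $k\ge0,$
$$E_k\le E_{k-1}-c\Delta_k^2,\qquad d(0;\partial f(y^k))\le C\Delta_k,\qquad 0\le E_k-f(y^k)\le C\Delta_k^2.$$
\end{lemma}

\begin{proof}
By \eqref{xi}, the convexity of $g$ and $h$, and \eqref{steps},
$$t_k\big(f(y^k)-f(x^k)\big)\le t_k\langle\xi^k,d^k\rangle+\frac{t_k\|G\|}2\|d^k\|^2\le\langle v^k,d^k\rangle-\frac{1+\chi}2\|d^k\|^2.$$
In mode (B) we have $v^k=0$ and $f(x^k)\le E_{k-1}$, so the first inequality follows. In mode (I) it follows by adding the identity
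$$\frac{\|v^{k+1}\|^2-\|v^k\|^2}{2|r_2|}=\chi\|d^k\|^2-\langle v^k,d^k\rangle-\frac{1-r_1^2}{2|r_2|}\|v^k-\chi d^k\|^2,$$
which is checked by expanding and using $\chi=|r_2|/(1-r_1\operatorname{sign}r_2)$. The second inequality follows from \eqref{xi} and the Lipschitz continuity of $\nabla\varphi-\nabla h$. The third holds because $\|v^{k+1}\|\le C\Delta_k$.
\end{proof}

We shall also follow single coordinates of a run. Take $\lambda=1$ and $1\le q\le\|G\|$. For $b\in\R$ the function
$$\psi_{q,b}(x)=\frac q2x^2-bx+\rho_1(|x|),\qquad x\in\R,$$
is $(1-\theta)$-strongly convex. Let $S_q(b)$ be its minimizer. A {\it scalar run with curvature $q$ and inputs $b^k$} is a real sequence $(x^k,y^k,v^k)$ that obeys {\sc Steps} 1 and 2 with $qx^k-b^k$ in place of $\nabla\varphi(x^k)$. It uses the numbers $t_k,\eta_k$ of a given run. It may start anywhere, and no descent condition is imposed on it.

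\begin{lemma}\label{scalar}
There is a constant $\mu\in(0,1)$ with the following property. For a scalar run and any $b\in\R,$ put $\cE_k=|x^k-S_q(b)|+|v^k|$. Then$,$ for $k'<k,$
$$\cE_k\le C\mu^{k-k'}\cE_{k'}+C\max_{k'\le l<k}|b^l-b|.$$
Moreover$,$ $|y^k-S_q(b)|\le\cE_k+|b^k-b|$ for all $k$.
\end{lemma}

\begin{proof}
Put $\bar x=S_q(b)$. The map $x\mapsto x-t_k(qx-b-h'(x))$ has slopes in $[0,1-\underline t(1-\theta)]$. The proximal map is nondecreasing and $1$-Lipschitz, and the composition of the two fixes $\bar x$. This proves the last assertion.

Suppose first that $b^l\equiv b$. In mode (B), $y^k-\bar x=\vartheta_k(x^k-\bar x)$ with $0\le\vartheta_k\le1-\underline t(1-\theta)$. Hence $x^{k+1}-\bar x$ is $x^k-\bar x$ times a factor in $[-\eta,\vartheta_k]$. In mode (I), the proof of Lemma~\ref{descent} applies to $\psi=\psi_{q,b}$ in place of $f$. With strong convexity it gives
$$c\,\cE_{k+1}^2\le E_k-\psi(\bar x)\le C\Delta_k^2\quad(k\ge k'),\qquad c\Delta_k^2\le E_{k-1}-E_k\quad(k>k').$$
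So $E_k-\psi(\bar x)$ decreases geometrically, and $\Delta_{k'}\le C\cE_{k'}$. In both modes there is therefore a constant $k_*$ such that any $k_*$ consecutive iterations at least halve $\cE$.

For general inputs, note that one iteration is Lipschitz in $(x^k,v^k,b^k)$, uniformly in $t_k$ and $\eta_k$. Compare the run with the scalar run that has the same state at time $l$ and constant input $b$. This gives
$$\cE_{l+k_*}\le\frac12\cE_l+C\max_{l\le l'<l+k_*}|b^{l'}-b|,$$
and the same estimate for fewer than $k_*$ iterations, with $C$ in place of $\frac12$. Iterating completes the proof.
\end{proof}

\section{An upper bound on the number of iterations}\label{Sec:3}

The bound below rests on the fact that the values of $f$ at nearly critical points form a small set. This idea goes back to Yomdin \cite{Y}.

\begin{theorem}\label{upper}
Let $p\ge1,$ $0\le\nu\le\theta/2$ and $0<\eps\le1$. Every run on an instance in $\cD(p,\nu)$ satisfies
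$$K_\eps\le\frac C\eps\min\Big\{7^p,\ 1+\frac\nu\eps\Big\}.$$
\end{theorem}

\begin{proof}
By Lemma~\ref{descent}, $0\le f(y^k)\le E_k\le R^2/2$ and $\Delta_k\le CR$. If $f(x)\le R^2/2$, then $\|Xx\|\le2\|Y\|$, and so $\|x\|\le CR$. This applies to every $y^k$ and to the global minimizers of $f$.

For $\Delta>0$ let $I(\Delta)=\{k\colon\Delta<\Delta_k\le2\Delta\}$. This set is empty unless $\Delta\le CR$. The numbers $E_k$ with $k\in I(\Delta)$ are at least $c\Delta^2$ apart. We locate them in two ways.

First, $f+\frac\nu2\|\cdot\|^2$ is convex. Hence $0\le E_k-\min f\le C(R\Delta+\nu R^2)$ for $k\in I(\Delta)$, and
\begin{equation}\label{count1}
|I(\Delta)|\le C\Big(\frac R\Delta+\frac{\nu R^2}{\Delta^2}\Big).
\end{equation}

Second, divide $\R$ into the seven sets $\{0\}$, $\pm(0,\lambda]$, $\pm(\lambda,a\lambda]$, $\pm(a\lambda,\infty)$, and divide $\R^p$ into their $7^p$ products. On each product $f$ is quadratic, and it is differentiable in the coordinates that are not fixed at $0$. So for $x,x'$ in the same product,
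$$f(x')-f(x)=\tfrac12\langle\xi+\xi',x'-x\rangle\qquad\text{for all }\xi\in\partial f(x),\ \xi'\in\partial f(x').$$
If $k,k'\in I(\Delta)$ and $y^k,y^{k'}$ lie in the same product, we obtain $|E_k-E_{k'}|\le CR\Delta$. Therefore
\begin{equation}\label{count2}
|I(\Delta)|\le C\,7^pR/\Delta.
\end{equation}
Every $k<K_\eps$ has $\Delta_k>c\eps R$. Summing \eqref{count1} and \eqref{count2} over $\Delta=2^lc\eps R$, $l\ge0$, proves the theorem.
\end{proof}

\section{A quadratic counter}\label{Sec:4}

We construct a quadratic function of $8m$ variables that decreases along a path of more than $2^m$ edges of the unit cube. As in the known exponential examples for local search \cite{HHH,MS,MT}, it is a chain of gadgets, each of which makes the next one run several times. We need two particular features. The path is the exact zero set of a penalty on the vertices, which will make it stable for the continuous algorithms. Also, the weights only halve when the number of moves doubles, which will give the exact exponent $2$. All constants in this section are absolute.

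\subsection{The path}
A {\it ring} is a vector $u\in\R^8$ indexed by $\Z_8$. For an integer $N$ define the {\it state} $[N]\in\{0,1\}^8$ by
$$[2l]=\mathbf e_l,\qquad[2l+1]=\mathbf e_l+\mathbf e_{l+1},$$
where the $\mathbf e_l$ are the unit vectors. The state depends only on $N$ modulo $16$. Two states $[N]$, $[N']$ differ in exactly one coordinate if and only if $N-N'\equiv\pm1\pmod{16}$. Let
$$U_0=\{0\},\quad U_1=\{0,1,2,3,4\},\quad U_2=\{4\},\quad U_3=\{4,5,6,7,0\},\quad U_{l+4}=U_l,$$
and put
$$Q(u)=1-\sum_lu_l+\sum_{l<l'}u_lu_{l'}+\sum_{\substack{l<l'\\ l'-l\not\equiv\pm1}}u_lu_{l'},\qquad Q'(u,u')=\sum_l\sum_{l'\notin U_l}u_lu'_{l'}.$$
On a binary vector with $k$ ones, the first three terms of $Q$ add up to $(k-1)(k-2)/2$. So on binary vectors $Q$ and $Q'$ are nonnegative integers, and $Q$ vanishes exactly at the states.

Define intervals of integers by
$$J(4l-1)=J(4l)=J(4l+1)=\{8l\},\qquad J(4l+2)=\{8l,\ldots,8l+8\}.$$
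From the sets $U_l$ one reads off that $Q'([N],[N'])=0$ if and only if $N'\in J(N)+16\Z$.

Fix $m\ge1$ and let $V=\{1,\ldots,m\}\times\Z_8$. A point $z\in\R^V$ consists of rings $z_{(1)},\ldots,z_{(m)}$. With the constant ring $z_{(0)}=[2]$, put
$$P(z)=\sum_{i=1}^m2^{-i}\big(Q(z_{(i)})+Q'(z_{(i-1)},z_{(i)})\big).$$
Each $J(N)$ has fewer than $16$ elements. Hence the zeros of $P$ in $\{0,1\}^V$ correspond bijectively, through $z_{(i)}=[N_i]$, to the integer tuples $(N_1,\ldots,N_m)$ with $N_i\in J(N_{i-1})$, where $N_0=2$.

\begin{proposition}\label{path}
The following statements hold.
\begin{itemize}
\item[{\bf (a)}] The zeros of $P$ in $\{0,1\}^V$ can be listed as $\sigma^0,\ldots,\sigma^T$ so that two of them differ in exactly one coordinate if and only if they are consecutive. Each step increases one $N_i$ by $1$ and leaves the others unchanged$,$ and $N_m$ runs from $0$ to $2^{m+2}$.
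\item[{\bf (b)}] There is a multilinear polynomial $\Lambda$ of degree at most two on $\R^8\times\R^8$ such that $\Lambda([N],[N'])=2N-N'$ whenever $N'\in J(N)$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf (a)} For $m=1$ the list is $N_1=0,\ldots,8$. Given the list for $m-1$, replace each tuple by the segment of its extensions with $N_m\in J(N_{m-1})$, in increasing order. Two zeros that differ in one coordinate are either consecutive in one segment, or lie in consecutive segments and have the same last ring. It remains to see that consecutive segments are joined exactly once, end to beginning.

We have $\max J(N)=\min J(N+1)\in8\Z$. One of $J(N)$, $J(N+1)$ is a singleton, so they have no other common residue modulo $16$. This settles the case where the old step increases $N_{m-1}$. If it increases $N_i$ with $i<m-1$, then $N_{i+1}\in J(N_i)\cap J(N_i+1)$ is a multiple of $8$. So are $N_{i+2},\ldots,N_{m-1}$, and both segments are singletons with $N_m=2N_{m-1}$. Finally, $J(0)=\{0\}$ and $J(2^{m+1})=\{2^{m+2}\}$.

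{\bf (b)} On the set of states, the indicators of $[2l+1]$ and $[2l]$ are $u_lu_{l+1}$ and $u_l(1-u_{l-1}-u_{l+1})$. So every function of one state is given by a multilinear polynomial of degree at most two. Let $\bar N\in\{0,\ldots,7\}$ be the residue of $N$ modulo $8$, and $\tilde N'\in\{-1,\ldots,14\}$ that of $N'$ modulo $16$. It suffices to show that, for $u=[N]$ and $u'=[N']$ with $N'\in J(N)$,
$$2N-N'=2\bar N-\tilde N'-16(u_3+u_7)u_0'.$$
Both sides are invariant under $(N,N')\mapsto(N+8,N'+16)$, so let $N=\bar N$. Then $0\le N'\le16$. The product $(u_3+u_7)u'_0$ equals $1$ exactly when $N\in\{5,6,7\}$ and $N'\in\{0,1,15,16\}$. For $N'\in J(N)$ this is equivalent to $N'\in\{15,16\}$. Hence $16(u_3+u_7)u'_0=N'-\tilde N'$.
\end{proof}

We now tilt the path. Let $\delta_i=\min\{i,m+1-i\}^{-2}$, so that $\sum_i\delta_i<4$ and $\delta_{i\pm1}\le4\delta_i$. For a small constant $\zeta>0$, to be fixed shortly, put
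$$H(z)=P(z)+\zeta\sum_{i=1}^m2^{-i}(\delta_i+\cdots+\delta_m)\,\Lambda(z_{(i-1)},z_{(i)}).$$
By Proposition~\ref{path}, a step of the path that increases $N_i$ decreases $H$ by exactly $\zeta2^{-i}\delta_i$.

For $j=(i,l)\in V$ write $\delta_j=\delta_i$ and $F_j=2^i\,\partial H/\partial z_j$. Since $H$ is multilinear, $F_j$ is an affine function that does not depend on $z_j$. It involves only the rings $i-1,i,i+1$, and its coefficients are bounded by a constant.

\subsection{A neighborhood of the path}
At the vertex $\sigma^s$ we use {\it local coordinates}: $u_j=z_j$ if $\sigma^s_j=0$, and $u_j=1-z_j$ otherwise. Put $F_j^s=2^i\,\partial H/\partial u_j=\pm F_j$, and define $P^s_j$ from $P$ in the same way. An index is {\it free} at $\sigma^s$ if flipping it leads to $\sigma^{s-1}$ or $\sigma^{s+1}$, and {\it pinned} otherwise. Let $\cC_s$ be the set of points such that
\begin{itemize}
\item $-\zeta\le u_j\le2\zeta$ for pinned $j$, and $-\zeta\le u_j\le\frac12$ for free $j$;
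\item if there are two free indices $j,j'$, then
\begin{equation}\label{corner}
\min\{u_j,u_{j'}\}\le2\zeta\qquad\text{or}\qquad u_j+u_{j'}\le\tfrac13.
\end{equation}
\end{itemize}

\begin{lemma}\label{force}
One can fix $\zeta\in(0,\frac1{200}],$ independently of $m,$ so that the following holds whenever $z$ is within $\zeta$ of $\cC_s$ in the maximum norm.
\begin{itemize}
\item[{\bf (a)}] If $j$ is pinned$,$ then $F_j^s(z)\ge\frac15$.
\item[{\bf (b)}] If $j\neq j'$ are free$,$ then $F_j^s(z)\ge\frac12u_{j'}-\frac1{200},$ the coefficient of $u_{j'}$ in $F_j^s$ is positive$,$ and $\delta_{j'}\le4\delta_j$.
\end{itemize}
\end{lemma}

\begin{proof}
By multilinearity, $P^s_j(\sigma^s)$ is $2^i$ times the value of $P$ after flipping $j=(i,l)$. This flip affects only the terms of $P$ with weights $2^{-i}$ and $2^{-i-1}$. So $P_j^s(\sigma^s)$ is $0$ for free $j$ and at least $\frac12$ for pinned $j$.

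Obtain $\tilde z$ from $z$ by replacing the pinned local coordinates by $0$ and the free ones by their positive parts. Then $\|z-\tilde z\|_\infty\le3\zeta$, so $|F^s_j(z)-P^s_j(\tilde z)|\le C\zeta$. The point $\tilde z$ is a convex combination of $\sigma^s$ and its neighbors on the path, in which $\sigma^s$ has weight at least $\frac12-4\zeta$.

{\bf (a)} A pinned coordinate has the same value at these vertices, so $P_j^s\ge0$ at each of them. Hence $P_j^s(\tilde z)\ge\frac14-2\zeta$.

{\bf (b)} Flipping both $j$ and $j'$ does not give a zero of $P$, since the zeros contain no cycle. So $j$ is pinned at the vertex obtained by flipping $j'$. The coefficient of $u_{j'}$ in $P_j^s$ is thus at least $\frac12$, and $P^s_j(\tilde z)\ge\frac12(u_{j'})_+$. In particular $j$ and $j'$ belong to the same or to neighboring rings. The corresponding coefficient of $F^s_j$ is at least $\frac12-C\zeta$.

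It remains to take $\zeta$ small.
\end{proof}

The next lemma says that an approximate gradient method cannot leave the union of the sets $\cC_s$ or skip one of them, whatever it does close to the faces of the cube.

\begin{lemma}\label{tube}
Let $w\in\cC_s$ and $w'\in[-\zeta,1+\zeta]^V$ with $\|w'-w\|_\infty\le\zeta$. Suppose that there is $\kappa\ge0$ such that
\begin{equation}\label{move}
w'_j=w_j-\kappa\delta_j\phi_j\ \text{ with }\ |\phi_j-F_j(w)|\le\zeta\qquad\text{whenever }\zeta\le w_j\le1-\zeta.
\end{equation}
Then $w'\in\cC_{s'}$ for some $s'$ with $|s'-s|\le1$.
\end{lemma}

\begin{proof}
Let $u,u'$ be the local coordinates of $w,w'$ at $\sigma^s$, and change the signs of the $\phi_j$ accordingly. Let $j$ be pinned. If $u_j<\zeta$, then $u'_j\le2\zeta$. Otherwise $u'_j\le u_j\le2\zeta$, by \eqref{move} and Lemma~\ref{force}(a).

Suppose that $u'$ violates \eqref{corner}. Then $u_j,u_{j'}>\zeta$, so \eqref{move} applies to both indices. We may assume that $u_j\le u_{j'}$, and then $u_{j'}>\frac16-\zeta>\frac18$. Lemma~\ref{force}(b) gives $\phi_j\ge\frac1{16}-\frac1{100}$ and $\phi_{j'}\ge-\frac1{100}$, and hence $\delta_j\phi_j+\delta_{j'}\phi_{j'}>0$. It follows that $u_j\ge u_j'>2\zeta$ and $u_j+u_{j'}\ge u'_j+u'_{j'}>\frac13$. This contradicts $w\in\cC_s$.

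So $u'$ satisfies \eqref{corner}, and $w'\in\cC_s$ unless $u'_j>\frac12$ for a free index $j$. In that case all other local coordinates lie in $[-\zeta,2\zeta]$. Then $w'\in\cC_{s'}$, where $\sigma^{s'}$ is obtained from $\sigma^s$ by flipping $j$.
\end{proof}

Finally we show that there is no approximate equilibrium before the end of the path, when the faces of the cube act as stiff elastic walls. Put $W(u)=\min\{u,0\}+(u-1)_+$ for $u\in\R$.

\begin{lemma}\label{static}
Let $\tau>0$ be smaller than a suitable constant. If $s<T$ and $z$ is within $\zeta$ of $\cC_s$ in the maximum norm$,$ then some $j\in V$ satisfies
$$|W(z_j)+\tau\delta_jF_j(z)|>\tfrac14\zeta\tau\delta_j^2.$$
\end{lemma}

\begin{proof}
Suppose not. Since $W(1-u)=-W(u)$ and all local coordinates of $z$ are below $1$,
\begin{equation}\label{equil}
|\min\{u_j,0\}+\tau\delta_jF^s_j(z)|\le\tfrac14\zeta\tau\delta_j^2\qquad\text{for all }j.
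\end{equation}
Hence $u_j\ge-C\tau\delta_j$ for all $j$. If $F_j^s(z)>\frac14\zeta\delta_j$, then also $u_j<0$, so that $|u_j|\le C\tau\delta_j$. By Lemma~\ref{force}(a), this holds for all pinned indices.

Let $j$ be the index leading to $\sigma^{s+1}$ and, if $s>0$, let $j'$ lead to $\sigma^{s-1}$. Then $F^s_j(\sigma^s)=-\zeta\delta_j$ and $F^s_{j'}(\sigma^s)=\zeta\delta_{j'}$. The function $F^s_{j'}$ involves only neighboring rings, does not depend on $u_{j'}$, and increases with $u_j$. Therefore
$$F^s_{j'}(z)\ge(\zeta-C\tau)\delta_{j'}>\tfrac14\zeta\delta_{j'},$$
and so $|u_{j'}|\le C\tau\delta_{j'}$. Now every variable of $F_j^s$ is at most $C\tau\delta_j$ in absolute value. Thus $F^s_j(z)\le-(\zeta-C\tau)\delta_j<-\frac14\zeta\delta_j$, which contradicts \eqref{equil}.
\end{proof}

\section{A lower bound for variable selection}\label{Sec:5}

In this section $\lambda=1$, and we describe an instance by giving $\varphi$ up to an additive constant. A quadratic function $\varphi$ with Hessian $G\succeq\frac\theta2I$ is realized by
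$$n=p,\qquad X=\sqrt p\,G^{1/2},\qquad Y=-\sqrt p\,G^{-1/2}\nabla\varphi(0),$$
and then $R\le C\|\nabla\varphi(0)\|$. We can always add predictors by adding terms $\frac12x_l^2$ to $\varphi$. The new coordinates stay at $0$ and change neither $R$ nor $\|G\|$.

\subsection{A flat direction}
On the interval $(1,a)$ the penalty has second derivative $-\theta$. At the midpoint $\bar a=(1+a)/2$ its derivative is $\frac12$. For $x_+,x_-\in\R^M$ put
$$\Phi_{M,q}(x_+,x_-)=\sum_\pm\Big(\frac q2\|x_\pm-\bar a\one\|^2-\frac12\langle\one,x_\pm\rangle\Big)-\frac{q-\theta}{4M}\langle\one,x_+-x_-\rangle^2.$$
Here and below, the subscripts $\pm$ on $x,y,\xi,b$ are labels. The Hessian of $\Phi_{M,q}$ has the eigenvalue $\theta$ in the direction $(\one,-\one)$ and the eigenvalue $q$ on its orthogonal complement. After the penalty is added, this direction is flat near $\bar a\one$.

The next lemma describes the motion in the flat direction under a force $\gamma$. Given $\ell'>0$ and $x=(x_+,x_-)\in\R^2$, put
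\begin{equation}\label{inputs}
z(x)=\frac{x_+-x_-}{2\ell'},\qquad b_\pm(x,\gamma)=q\bar a+\frac12\pm\ell'\big((q-\theta)z(x)-\gamma\big).
\end{equation}

\begin{lemma}\label{pair}
There are constants $\ell\in(0,1]$ and $k_1$ such that the following holds for $0<\ell'\le\ell$.
\begin{itemize}
\item[{\bf (a)}] Consider two scalar runs with curvature $q,$ started at $x^0_\pm=v^0_\pm=0,$ with inputs $b_\pm(x^k,\gamma^k)$. Suppose that $|z(x^k)|\le2$ and $|\gamma^k|\le\bar\gamma\le1$ for $k\le K$. Then
$$|z(x^{k+1}-x^k)|+|z(y^k-x^k)|+|z(v^{k+1})|\le C\bar\gamma\qquad(k\le K),$$
$$z(\hat x^{k+1})=z(\hat x^k)-\kappa_k\gamma^k\qquad(k_1\le k\le K).$$
\item[{\bf (b)}] If $|z(x)|\le2,$ $|\gamma|\le1$ and $\xi_\pm\in\partial\psi_{q,b_\pm(x,\gamma)}(x_\pm),$ then $\max_\pm|\xi_\pm|\ge\ell'|\gamma|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar b=q\bar a+\frac12$. Then $S_q(\bar b)=\bar a$, and in both parts $|b_\pm-\bar b|\le C\ell$.

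{\bf (a)} By Lemma~\ref{scalar}, $x_\pm^k$ and $y^k_\pm$ are within $C\mu^k+C\ell$ of $\bar a$ for $k\le K$. For suitable $k_1$ and $\ell$ they lie in $(1,a)$ when $k_1\le k\le K$. For these $k$, \eqref{xi} gives
$$\xi^k_\pm=qx^k_\pm-b_\pm(x^k,\gamma^k)+\theta(a-x^k_\pm),\qquad\text{so}\qquad z(\xi^k)=\gamma^k.$$
The second assertion now follows from \eqref{shadow}.

The two runs use the same Lipschitz iteration. Therefore
$$|z(x^{k+1})|+|z(y^k)|+|z(v^{k+1})|\le C\big(|z(x^k)|+|z(v^k)|+\bar\gamma\big),$$
which proves the first assertion for $k<k_1$. For $k\ge k_1$, the first identity in \eqref{shadow} and $|r_1+r_2|<1$ give $|z(v^{k+1})|\le C\bar\gamma$. The other two terms are bounded because $z(d^k)=z(v^k)-t_k\gamma^k$.

{\bf (b)} We may assume that $|\xi_\pm|\le\ell'$. Then $d(0;\partial\psi_{q,\bar b}(x_\pm))\le C\ell$, so $|x_\pm-\bar a|\le C\ell$ by strong convexity. For small $\ell$ we get $x_\pm\in(1,a)$, and then $\xi_+-\xi_-=2\ell'\gamma$ as above.
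\end{proof}

Fix $\bar M=\lceil2/(L-1)\rceil$. One flat direction already settles the convex case.

\begin{proposition}\label{convex}
Let $p\ge2\bar M$ and let $\eps$ be smaller than a suitable constant. There is an instance in $\cD(p,0)$ on which every run has $K_\eps\ge c/\eps$.
\end{proposition}

\begin{proof}
Take $q=1+(1-\theta)/(2\bar M-1)$ and
$$\varphi=\Phi_{\bar M,q}(x_+,x_-)+\ell\gamma\langle\one,x_+-x_-\rangle,\qquad0<\gamma\le1.$$
The Hessian has unit diagonal and spectrum in $[\theta,L]$, and $R\le C$. Along a run the entries of $x_+$ stay equal, and so do those of $x_-$. Their common values are as in Lemma~\ref{pair}(a), with $\ell'=\ell$ and $\gamma^k=\gamma$. By induction, $|z(x^{k+1})|$ and $|z(y^k)|$ are at most $C\gamma(k+1)$ as long as this number is at most $2$. For these $k$, Lemma~\ref{pair}(b) gives $d(0;\partial f(y^k))\ge\ell\gamma$. Choose for $\gamma$ a constant multiple of $\eps$ with $\ell\gamma>\eps R$.
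\end{proof}

\subsection{The regression data}
Take $H$ from Section~\ref{Sec:4}. After replacing $z_j$ by $1-z_j$ for the indices $j=(i,0)$, we may assume that $\sigma^0=0$. Lemmas~\ref{tube} and \ref{static} are invariant under this change.

Let $\omega\in(0,\omega_0]$ and $\tau\in(0,\tau_0]$. The constants $\omega_0,\tau_0\le1$ will be decreased finitely many times. For $j=(i,l)\in V$ put
$$A_j=\frac{m2^{-i}}{\delta_j},\qquad M_j=\bar M+\lceil A_j\rceil,\qquad\ell_j=\ell\sqrt{A_j/M_j}\le\ell.$$
To the index $j$ we assign five {\it groups} $x_{j,+},x_{j,-},x_{j,1},x_{j,2},x_{j,3}$ of $M_j$ predictors each. Since $\sum_jA_j\le8m\sum_ii^22^{-i}\le48m$, there are at most $C_1m$ predictors, where $C_1=40(\bar M+7)$.

The first two groups carry the variable
$$z_j(x)=\frac{\langle\one,x_{j,+}-x_{j,-}\rangle}{2M_j\ell_j}.$$
Groups $1$ and $2$ will act as walls at $z_j=0$ and $z_j=1$, and group $3$ will record $z_j$ in the support. To these three groups we attach the affine functions
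$$\pi_{j,1}(u)=u,\qquad\pi_{j,2}(u)=1-u,\qquad\pi_{j,3}(u)=\tau\delta_j\big(u-\tfrac12\big),$$
whose slopes we denote by $\pi'_{j,e}$. Define
\begin{align*}
\varphi(x)={}&\sum_{j\in V}\Phi_{M_j,q_j}(x_{j,+},x_{j,-})+m\ell^2\omega^2\tau\,H(z(x))\\
&+\sum_{j\in V}\sum_{e=1}^3\Big(\frac12\big\|x_{j,e}-\omega\ell_j\pi_{j,e}(z_j(x))\one\big\|^2-\langle\one,x_{j,e}\rangle\Big),
\end{align*}
where
$$q_j=1+\frac{1-\theta-\omega^2(1+\tau^2\delta_j^2/2)}{2M_j-1}\in\Big[1,\frac{1+L}2\Big].$$

Call $x$ {\it symmetric} if it is constant on each group. In that case we identify each group with its common value and put $\alpha_{j,e}(x)=x_{j,e}/(\omega\ell_j)$. The gradient of $\varphi$ at a symmetric point is symmetric, so all the vectors $x^k,y^k,v^k,\xi^k$ of a run are symmetric. Using $M_j\ell_j^2\delta_j=m\ell^22^{-i}$, we find that the entries of $\nabla\varphi(x)$ are
\begin{equation}\label{grad}
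\begin{aligned}
&x_{j,e}-1-\omega\ell_j\pi_{j,e}(z_j)&&\text{in group }(j,e),\\
&q_jx_{j,\pm}-b_\pm\big((x_{j,+},x_{j,-}),\tfrac12\omega^2\Gamma_j(x)\big)&&\text{in group }(j,\pm).
\end{aligned}
\end{equation}
Here $z=z(x)$, the function $b_\pm$ is given by \eqref{inputs} with $q=q_j$ and $\ell'=\ell_j$, and
\begin{equation}\label{Gamma}
\Gamma_j(x)=\sum_{e=1}^3\pi'_{j,e}\big(\pi_{j,e}(z_j)-\alpha_{j,e}(x)\big)+\tau\delta_jF_j(z).
\end{equation}
The walls come from the two identities
\begin{equation}\label{wall}
S_1(1+u)=u_+\quad(|u|\le1),\qquad\sum_{e=1}^2\pi'_{j,e}\big(\pi_{j,e}(u)-\pi_{j,e}(u)_+\big)=W(u).
\end{equation}

\begin{lemma}\label{gram}
The Hessian $G$ of $\varphi$ has unit diagonal$,$ and $(\theta-C\omega^2)I\preceq G\preceq LI$. Moreover$,$ $q_j\le\|G\|$ for all $j,$ and $0<R\le C\sqrt m$.
\end{lemma}

\begin{proof}
Since $H$ is multilinear, it does not contribute to the diagonal. The diagonal entries are $1$ in the groups $(j,e)$. In the groups $(j,\pm)$ they are
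$$q_j-\frac{q_j-\theta}{2M_j}+\frac{\omega^2(2+\tau^2\delta_j^2)}{4M_j}=1.$$
For an arbitrary $x$, let $\beta_j=\ell\sqrt{2A_j}\,z_j(x)$. This is the component of $(x_{j,+},x_{j,-})$ along the unit vector $(\one,-\one)/\sqrt{2M_j}$. Then $\langle Gx,x\rangle$ is the sum of
$$\sum_j\Big(q_j\|x_{j,+}\|^2+q_j\|x_{j,-}\|^2-(q_j-\theta)\beta_j^2+\sum_e\Big\|x_{j,e}-\frac{\omega\pi'_{j,e}\beta_j}{\sqrt{2M_j}}\one\Big\|^2\Big)$$
and
$$\frac{\omega^2\tau}2\sum_{j,j'}\frac m{\sqrt{A_jA_{j'}}}\,\frac{\partial^2H}{\partial z_j\partial z_{j'}}\,\beta_j\beta_{j'}.$$
In the last sum only the same or neighboring rings interact, and the coefficients are bounded because $A_j\ge m2^{-i}$. So this term is at most $C\omega^2\|x\|^2$ in absolute value. The lower bound on $G$ now follows from the inequality $\|u-u'\|^2\ge\theta\|u\|^2-\frac\theta{1-\theta}\|u'\|^2$. We also get $\|G\|\le\frac{1+L}2+C\omega\le L$.

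The indicator vector of the two groups $(j,\pm)$ has Rayleigh quotient $q_j$. Finally, by \eqref{grad}, the vector $\nabla\varphi(0)$ is nonzero and has bounded entries.
\end{proof}

\subsection{Behavior of the iterates}
The wall groups lag behind $z_j$, and the resulting force can be much larger than the force exerted by $H$. The following combination cancels this effect exactly, away from the walls:
$$w^k_j=z_j(\hat x^k)+\frac{\omega^2}2\big(\alpha_{j,1}(\hat x^k)-\alpha_{j,2}(\hat x^k)\big).$$

\begin{lemma}\label{track}
There are constants $k_0,\omega_0,\tau_0$ such that every run has the following properties.
\begin{itemize}
\item[{\bf (a)}] For all $k,$ we have $w^k\in[-\zeta,1+\zeta]^V,$ and the points $z(x^k),$ $z(y^k),$ $w^{k+1}$ are within $\zeta$ of $w^k$ in the maximum norm. For $k\le k_0,$ we have $\|w^k\|_\infty\le\zeta$.
\item[{\bf (b)}] For $k\ge k_0,$ the pair $w=w^k,$ $w'=w^{k+1}$ satisfies \eqref{move} with $\kappa=\frac12\kappa_k\omega^2\tau$.
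\item[{\bf (c)}] If $k\ge k_0$ and $|z_j(x^k)-\frac12|\ge\frac18,$ then $y^k_{j,3}\ne0$ if and only if $z_j(x^k)>\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $k_0$. We fix $j$, omit it from the notation where possible, and write $z^k=z_j(x^k)$.

{\bf (a)} We argue by induction on $K$, assuming that $\|z(x^k)\|_\infty\le2$ for $k\le K$. By \eqref{grad}, group $e$ is a scalar run with curvature $1$ and inputs $1+\omega\ell_j\pi_e(z^k)$, and $|\pi_e(z^k)|\le3|\pi'_e|$. Lemma~\ref{scalar} with $b=1$ and $k'=0$ gives
\begin{equation}\label{crude}
|\alpha_e(x^k)|+|\alpha_e(v^k)|\le C|\pi'_e|\qquad(k\le K+1).
\end{equation}
So $|\Gamma_j(x^k)|\le C$ for $k\le K$, and Lemma~\ref{pair}(a) applies with $\bar\gamma=C\omega^2$. Together with \eqref{crude}, it yields
\begin{equation}\label{slow}
\begin{aligned}
|z^{k+1}-z^k|+|z_j(y^k)-z^k|&\le C\omega^2&&(k\le K),\\
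|z_j(\hat x^k)-z^k|+|w_j^k-z^k|&\le C\omega^2&&(k\le K+1).
\end{aligned}
\end{equation}

For $k_0\le k\le K$, apply Lemma~\ref{scalar} again, now with $k'=k-k_0$ and $b=1+\omega\ell_j\pi_e(z^k)$. By \eqref{wall}, \eqref{crude} and \eqref{slow},
\begin{equation}\label{fine}
|\alpha_e(x^k)-\pi_e(z^k)_+|+|\alpha_e(v^k)|\le C(\mu^{k_0}+k_0\omega^2)|\pi'_e|\le\frac{\underline t\,\zeta}{20}|\pi'_e|.
\end{equation}
For the last inequality we first fix $k_0\ge k_1$ large and then $\omega_0$ small. From \eqref{Gamma} and \eqref{wall} we get, for the same $k$,
$$|\Gamma_j(x^k)-W(z^k)|\le\frac\zeta{10}+C\tau\le\frac\zeta5.$$
Lemma~\ref{pair}(a) also gives
\begin{equation}\label{zhat}
z_j(\hat x^{k+1})=z_j(\hat x^k)-\tfrac12\kappa_k\omega^2\Gamma_j(x^k)\qquad(k_0\le k\le K).
\end{equation}
If $z_j(\hat x^k)<-\zeta/2$, then $z^k<-\zeta/4$ and $\Gamma_j(x^k)<0$, so this step is upward. In the same way it is downward if $z_j(\hat x^k)>1+\zeta/2$. All steps have size at most $C\omega^2$, and $|z_j(\hat x^k)|\le Ck_0\omega^2\le\zeta/2$ for $k\le\min\{k_0,K+1\}$. Hence
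$$-\zeta/2-C\omega^2\le z_j(\hat x^k)\le1+\zeta/2+C\omega^2\qquad(k\le K+1).$$
For small $\omega_0$, this and \eqref{slow} close the induction and prove (a). In particular, the restrictions involving $K$ can now be dropped.

{\bf (b)} Let $k\ge k_0$. By \eqref{crude}, $|x^k_e|\le1$, so the corresponding entries of $\nabla h(x^k)$ vanish. The argument of the proximal map in group $e$ is therefore
$$t_k+\omega\ell_j\big[(1-t_k)\alpha_e(x^k)+t_k\pi_e(z^k)+\alpha_e(v^k)\big].$$
This number is positive for small $\omega_0$, so $\alpha_e(y^k)$ is the positive part of the bracket. By \eqref{fine}, the bracket has the sign of $\pi_e(z^k)$ whenever $|\pi_e(z^k)|\ge\frac\zeta2|\pi'_e|$. Thus
\begin{equation}\label{sign}
y^k_e>0\ \text{ if }\ \pi_e(z^k)\ge\tfrac\zeta2|\pi'_e|,\qquad y^k_e=0\ \text{ if }\ \pi_e(z^k)\le-\tfrac\zeta2|\pi'_e|.
\end{equation}

Suppose that $\zeta\le w_j^k\le1-\zeta$. By \eqref{slow} and \eqref{sign}, $y^k_1$ and $y^k_2$ are positive. So \eqref{xi} and \eqref{grad} give $\alpha_e(\xi^k)=\alpha_e(x^k)-\pi_e(z^k)$ for $e=1,2$. When we combine \eqref{shadow} and \eqref{zhat}, the terms $e=1,2$ of \eqref{Gamma} cancel, and we are left with
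$$w_j^{k+1}-w_j^k=-\tfrac12\kappa_k\omega^2\tau\delta_j\big[F_j(z(x^k))+\pi_3(z^k)-\alpha_3(x^k)\big].$$
By \eqref{crude} and \eqref{slow}, this bracket differs from $F_j(w^k)$ by at most $C(\omega^2+\tau)\le\zeta$.

{\bf (c)} This is \eqref{sign} for $e=3$.
\end{proof}

\begin{lemma}\label{nostop}
For small enough $\omega_0$ and $\tau_0$ there is a constant $c_1>0$ with the following property. If $x$ is symmetric and $z(x)$ is within $\zeta$ of $\cC_s$ in the maximum norm for some $s<T,$ then
$$d(0;\partial f(x))\ge c_1\omega^2\tau\,2^{-m/2}R.$$
\end{lemma}

\begin{proof}
Let $\xi$ be the element of least norm in $\partial f(x)$; it is symmetric. Let $j=(i,l)$ be given by Lemma~\ref{static} for $z=z(x)$, and put $\vartheta=\|\xi\|/(\ell_j\sqrt{M_j})$. The entries of $\xi$ in the five groups of $j$ are at most $\vartheta\ell_j$ in absolute value. We claim that
\begin{equation}\label{claim}
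\vartheta\ge\tfrac1{16}\zeta\omega^2\tau\delta_j^2.
\end{equation}
We may assume that $\vartheta\le\omega^2\tau\delta_j^2$. By \eqref{grad}, \eqref{wall} and the strong convexity of $\psi_{1,b}$, we have $|\alpha_{j,e}(x)-\pi_{j,e}(z_j)_+|\le C\vartheta/\omega$ for $e=1,2,3$. Hence
$$|\Gamma_j(x)-W(z_j)-\tau\delta_jF_j(z)|\le C\vartheta/\omega+C\tau^2\delta_j^2\le C(\omega+\tau)\tau\delta_j^2\le\tfrac18\zeta\tau\delta_j^2.$$
By the choice of $j$, this gives $\frac18\zeta\tau\delta_j^2\le|\Gamma_j(x)|\le C$. Lemma~\ref{pair}(b) with $\gamma=\frac12\omega^2\Gamma_j(x)$ now proves \eqref{claim}.

Since $\ell_j\sqrt{M_j}=\ell\sqrt{A_j}$, we obtain $\|\xi\|\ge c\,\omega^2\tau\sqrt m\,2^{-i/2}\delta_i^{3/2}$. Finally,
$$2^{-i/2}\delta_i^{3/2}\ge2^{-m/2}\,\frac{2^{(m-i)/2}}{(m+1-i)^3}\ge c\,2^{-m/2},$$
and $\sqrt m\ge cR$ by Lemma~\ref{gram}.
\end{proof}

\subsection{The main result}
We can now match Theorem~\ref{upper}.

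\begin{theorem}\label{lower}
There are positive constants $c,p_0,\eps_0,$ depending only on $a,$ $L,$ $\underline t,$ $\eta,$ $r_1,$ $r_2,$ with the following property. Let $p\ge p_0,$ $0\le\nu\le\theta/2$ and $0<\eps\le\eps_0,$ and put
$$B=\min\Big\{2^{cp},\ 1+\frac\nu\eps\Big\}.$$
Then there is an instance in $\cD(p,\nu)$ on which every run satisfies the following.
\begin{itemize}
\item[{\bf (a)}] $K_\eps\ge cB/\eps$.
\item[{\bf (b)}] If $\eps\le c\nu,$ then $y^0,\ldots,y^{K_\eps}$ have at least $cB^2$ different supports.
\item[{\bf (c)}] If $\eps\le c\nu,$ then $\sum_{k<K_\eps}\|x^{k+1}-x^k\|\ge cBR$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p_0=C_1$. By Lemma~\ref{gram}, there is a constant $c_2>0$ such that, for $\nu>0$, the choice $\omega^2=c_2\nu$ gives $\omega\le\omega_0$ and $G\succeq(\theta-\nu)I$. Consider the integers $m\ge1$ with
\begin{equation}\label{choice}
C_1m\le p,\qquad 2\eps\,2^{m/2}\le c_1c_2\tau_0\nu.
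\end{equation}
If there are none, then $\nu\le C\eps$. In that case (a) follows from Proposition~\ref{convex}, because $\cD(p,0)\subset\cD(p,\nu)$, and (b) and (c) are void for small $c$.

Otherwise take the largest such $m$. For small $c$ we have $2^{m/2}\ge c'B$, with a constant $c'>0$ that does not depend on $c$. Use the data constructed above with
$$\omega^2=c_2\nu,\qquad\tau=\frac{2\eps\,2^{m/2}}{c_1\omega^2}\le\tau_0,$$
and add predictors until there are $p$ of them. This instance belongs to $\cD(p,\nu)$.

Consider any run. By Lemmas~\ref{track} and \ref{tube}, there are indices $s(k)$ with
$$w^k\in\cC_{s(k)},\qquad s(k)=0\ \text{ for }k\le k_0,\qquad|s(k+1)-s(k)|\le1.$$
If $s(k)<T$, then Lemma~\ref{nostop} gives $d(0;\partial f(y^k))\ge2\eps R$. Since $K_\eps$ is finite by Theorem~\ref{upper}, we must have $s(K_\eps)=T$. So $s(k)$ takes all the values $0,\ldots,T$ for $k_0\le k\le K_\eps$, and it reaches them for the first time in increasing order.

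{\bf (a)} Let $j=(m,2)$. At a vertex with $N_m\equiv0\pmod{16}$ the last ring is $\mathbf e_0$, so $j$ is pinned with value $0$. At a vertex with $N_m\equiv4\pmod{16}$ the last ring is $\mathbf e_2$, so $j$ is pinned with value $1$. By Proposition~\ref{path}(a), $w^k_j$ therefore passes from $[-\zeta,2\zeta]$ to $[1-2\zeta,1+\zeta]$ at least $2^{m-2}$ times up to time $K_\eps$. By Lemma~\ref{track}, its steps are always at most $\zeta$, and they are at most $C\omega^2\tau$ while it lies in $[\zeta,1-\zeta]$. Each passage thus takes at least $1/(C\omega^2\tau)$ iterations, and
$$K_\eps\ge\frac{2^m}{C\omega^2\tau}\ge\frac{2^{m/2}}{C\eps}.$$

{\bf (b)} A point of $\cC_s$ has at most one local coordinate above $\frac13$, and the index of that coordinate is free. By Lemma~\ref{track}(a) and (c), for $k\ge k_0$ the indicator vector of $\{j\colon y^k_{j,3}\neq0\}$ is therefore $\sigma^{s'}$ for some $s'$ with $|s'-s(k)|\le1$. So there are at least $(T+1)/3\ge2^m$ different supports.

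{\bf (c)} For $j=(m,2)$, the passages found in (a) show that $z_j(x^k)$ has total variation at least $2^{m-3}$ up to time $K_\eps$. We also have $\|x\|\ge\ell\sqrt{2A_j}\,|z_j(x)|$ for all $x$, and $A_j=m2^{-m}$. Hence the length is at least $\sqrt m\,2^{m/2}/C\ge2^{m/2}R/C$.

Since $2^{m/2}\ge c'B$, the three assertions hold for small $c$.
\end{proof}

\begin{remark}
Fix $\nu>0$ and take $p=\lceil c^{-1}\log_2(1/\eps)\rceil$. As $\eps\to0$, Theorem~\ref{lower} gives $\Omega(\eps^{-2})$ iterations and $\Omega(\eps^{-2})=2^{\Omega(p)}$ different models. So no bound of the form $2^{o(p)}\eps^{-2+\delta}$ with $\delta>0$ holds on $\cD(p,\nu)$. In particular, the asymptotic linear rate cannot be turned into a bound polynomial in $p$ and $\log(1/\eps)$. By part (c), the length of the trajectory can be $2^{\Omega(p)}R$, although the trajectory stays in a ball of radius $CR$. In the other direction, Theorem~\ref{upper} shows that $\Omega(\eps^{-2})$ iterations require $p\ge\log_7(1/\eps)-O(1)$.
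\end{remark}

\begin{remark}
The regression experiments of \cite{W} stop when $\|x^{k+1}-x^k\|$ is small. In mode (B) we have
$$c\,d(0;\partial f(y^k))\le\|x^{k+1}-x^k\|\le2\Delta_k,$$
and the proof of Theorem~\ref{upper} counts all indices with $\Delta_k>c\eps R$. In this mode both theorems therefore also hold, with other constants, for the stopping rule $\|x^{k+1}-x^k\|\le\eps R$.
\end{remark}

\section{Conclusion}\label{Sec:6}

On the class $\cD(p,\nu)$, with $p\ge p_0$ and small $\eps$, the proximal, boosted and inertial algorithms of Section~\ref{Sec:2} have worst-case complexity of order $\eps^{-1}\min\{2^{\Theta(p)},1+\nu/\eps\}$. Once the smallest eigenvalue of the Gram matrix may fall a fixed amount below the concavity of the penalty, logarithmically many predictors force the same order of iterations as a general DC program.

Three questions remain open here. The first is the base of the exponential, which we have only placed between $2^c$ and $7$. The second is whether a linesearch with unbounded trial steps can do better, since our proof uses $\eta_k\le\eta<1$. The third concerns random data. Our instances are highly structured and involve exponentially small scales, so they say nothing about the Gaussian designs on which fast convergence was observed in \cite{W}.

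\end{document}
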